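# DARK WINGS, LATE WORDS: THE PRICE OF DELAYED FEEDBACK IN STOCHASTIC CMDPS WITHOUT SLATER'S CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With immediate feedback, stochastic Constrained Markov Decision Processes (CMDPs) admit $\widetilde{\mathcal O}(\sqrt T)$ regret and violation without Slater's condition. We determine how much of this guarantee survives delay. We consider tabular CMDPs with one constraint, in which states are observed at once but losses and costs are reported on a fixed schedule. Under a known constant Slater margin, the minimax rate depends only on how many reports have arrived by each episode. Without a margin, it also depends on how old they are. For every known schedule, we determine this rate up to factors polynomial in the CMDP's size and $\log T$. The lower bound uses one decision state and $\mathcal O(\log T)$ actions, and the upper bound is information-theoretic. If episode $s$ is reported in episode $2s$, the rate is $\sqrt T\exp\big(\sqrt{(\log 2)(\log T)/8}\big)$, although the same number of fresh reports gives $\sqrt T$. If reports arrive in order on an unknown schedule, the best competitive ratio is $\widetilde\Theta(T^{1/18})$, against $\widetilde{\mathcal O}(1)$ under a known constant margin.

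## 1 INTRODUCTION

A learner in a CMDP must keep its *regret* and its constraint *violation* small over $T$ episodes. Many algorithms assume Slater's condition, under which some policy is feasible with a margin $\rho>0$. With immediate feedback, this assumption is unnecessary. Optimistic planning attains $\widetilde{\mathcal O}(\sqrt T)$ bounds without it (Efroni et al., 2020; Stradi et al., 2025). So does the policy-optimization method FIRE of Anonymous (2027), who also show that the two exponents cannot be jointly improved.

Costs, however, are often assessed after the fact. Suppose that a reviewer labels the episodes from oldest to newest, at half the speed at which they are played. The learner then holds half of its data at all times. An unconstrained learner loses only a constant factor, and so does a learner with a known constant margin. We show that every Slater-free learner loses more than any power of $\log T$, even with only logarithmically many actions.

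**Table 1:** Minimax rates for the larger of regret and violation. The boldfaced rows contain our main results. A reviewer needs $r$ episodes per report, and $r\ge2$ is fixed.

| Reports | Known constant margin | Slater-free |
|---|---|---|
| Immediate (prior work) | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| Delayed by at most $D$ | $\widetilde{\mathcal O}(\sqrt T+D)$ | $\widetilde{\mathcal O}(\sqrt T+D)$ |
| Reviewer, newest first | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| **Reviewer, oldest first** | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta\big(\sqrt T e^{\sqrt{(\log r)(\log T)/8}}\big)$ |
| **Any known schedule** | $\widetilde\Theta(\Psi)$ (Proposition 3.3) | $\widetilde\Theta(B^\star)$ (Theorem 3.2) |
| **Unknown in-order schedule** | ratio $\widetilde{\mathcal O}(1)$ | ratio $\widetilde\Theta(T^{1/18})$ |

**Our Contributions:** We ask: *"Which delays can a Slater-free learner tolerate, and what do the others cost?"* We answer this for every fixed schedule.

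- We prove a lower bound in terms of an explicit quantity $B^\star$, which measures whether the schedule leaves time for enough *consecutive* experiments (Section 4.3). It holds with known losses and applies to weak as well as strong violation.
- **R**ounds of **A**ffordable **V**erification with **E**arned **N**egative regret (RAVEN) matches this bound with strong violation, bandit feedback, and unknown transitions (Section 4.2).
- Two reviewers with identical output counts can yield different rates. The gap is super-polylogarithmic at constant speed and can be polynomial at slower speeds (Section 4.4).
- Not knowing an in-order schedule costs a factor of $\widetilde\Theta(T^{1/18})$. This lower bound needs only three actions (Section 5).

Appendix A discusses further related work and credits the tools that we borrow. Appendices B, C, and D contain the proofs.

## 2 PROBLEM SETTING

We assume $T\ge512$ and write $[y]^+=\max(0,y)$. The letter $C$ denotes absolute constants, and logarithms without a base are natural.

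**Constrained Markov Decision Process:** We use the stochastic model of Anonymous (2027). The states form layers $X_0,\dots,X_H$, the initial state is fixed, and the transition function $P$ is unknown. There are at most $d$ non-terminal state–action pairs $z=(x,a)$. In every episode, a loss vector with entries in $[0,1]$ and a cost vector with entries in $[-1,1]$ are drawn from a fixed joint law, independently of everything else.

Let $\Pi$ be the set of randomized Markov policies, and let $q^\pi(z)$ be the probability that $\pi$ visits $z$. We write $\ell(\pi)\in[0,1]$ and $c(\pi)\in[-1,1]$ for the expected episodic loss and cost, divided by $H$. We assume that some policy has $c(\pi)\le0$. Let $\pi^\star$ minimize $\ell$ among such policies, and let $\ell^\star=\ell(\pi^\star)$. The regret and strong violation are

$$\mathfrak R_T=\sum_{t=1}^T\big(\ell(\pi_t)-\ell^\star\big),\qquad \mathfrak V_T=\sum_{t=1}^T[c(\pi_t)]^+ .$$

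The weak violation is $[\sum_t c(\pi_t)]^+$. The CMDP has *margin* $\rho$ if some policy has $c(\pi)\le-\rho$.

**Learning Protocol:** The learner sees the states as it acts. The *report* of episode $s$ lists the losses and costs along its trajectory. A *schedule* is a deterministic map $\alpha$ with $\alpha(s)\in\{s+1,s+2,\dots\}\cup\{\infty\}$. Report $s$ can be used to choose $\pi_t$ exactly when $\alpha(s)\le t$. The schedule is *in-order* if $\alpha$ is non-decreasing. We write

$$N(u,t)=\#\{s: u\le s\le T,\ \alpha(s)\le t\}$$

for the number of reports available in episode $t$ that come from episode $u$ or later.

**Minimax Value:** The *value* of an algorithm on $\alpha$ is the supremum of $\max\{\mathbb E\mathfrak R_T,\mathbb E\mathfrak V_T\}$ over feasible CMDPs with at most $d$ pairs. Let $\mathfrak M(\alpha)$ be the infimum of this value over algorithms that know $\alpha$. Throughout, $d\ge2+\log_2T$, and $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide factors polynomial in $d$ and $\log T$. For polylogarithmic $d$, all hidden factors are therefore polylogarithmic.

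## 3 PROPOSED METHODOLOGY

To keep its violation near $B$, a learner needs a policy whose cost is verified to accuracy $n^{-1/2}$ by episode $B\sqrt n$. Verification takes $n$ reports. A regret budget of $B$ pays only for testing policies whose loss is within $B/n$ of the lowest plausible optimum.

If these policies all prove slightly infeasible, the optimum is higher by at least $B/n$. Playing the best of them for $B\sqrt n$ episodes then earns negative regret $FB$, where $F=B/\sqrt n$. This pays for a test that is $F$ times wider. However, the wider test cannot start until the first one has been reported. The following definitions count these waits.

**Rounds:** For a list of sizes $(n_1,\dots,n_m)$, we set

$$t_0=1,\qquad t_i=\min\{t:N(t_{i-1},t)\ge n_i\},\tag{1}$$

with $\min\emptyset=\infty$. *Round* $i$ consists of the $\lceil n_i\rceil$ episodes $s\ge t_{i-1}$ with the smallest $\alpha(s)$, with ties going to earlier episodes. If too few episodes remain, it takes them all and never ends. The *completion time* of the list is $t_m$.

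**Agendas:** Given a *budget* $B\ge\sqrt{2T}$, a *target* is a real number $n\in[1,T^2/B^2]$. We put $F=B/\sqrt n$, so that $F\ge B^2/T\ge2$. Let $k$ be the least positive integer with $F^{2k}\ge n$. The *agenda* $(n_1,\dots,n_m)$ of $(B,n)$ is defined as follows.

- If $k=1$, that is, if $n\le B$, the agenda is $(n)$.
- If $k\ge2$, the agenda ends with $k$ copies of $n$. These are preceded by the *pilot* $p=n^2F^{-2k}$. We extend the list to the left of the pilot by $n_i=n_{i+1}^2/B^2$, for as long as the result is at least $1$.

We write $\mathsf T_B(n)$ for the completion time of this agenda.

**Sustainable Budgets:** A budget $B$ is *sustainable* if

$$\mathsf T_B(n)\le B\sqrt n\quad\text{for every target }n.$$

Let $B^\star(\alpha)$ be the infimum of the sustainable budgets. Budgets above $T$ have no targets, so $\sqrt{2T}\le B^\star(\alpha)\le T$.

**Lemma 3.1 (Agendas).**
1. *Every agenda has $1\le n_i\le n$, $k\le\log_2T$, and $m\le2\log_2T$. If $k\ge2$, then $n^2/B^2<p\le n$ and $n_1<B$.*
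2. *If $B$ is sustainable, then so is every $B'\ge B$.*
3. *If $0<\theta\le1$ and $B^\theta\ge\sqrt{2T}$, then $\mathsf T_{B^\theta}(n^\theta)\le\mathsf T_B(n)$.*

**Theorem 3.2 (Minimax Rate).** *For every schedule $\alpha$ and every $d\ge2+\log_2T$,*

$$\frac{B^\star(\alpha)}{1024\log_2^3T}\le\mathfrak M(\alpha)\le\mathrm{poly}(d,\log T)\,B^\star(\alpha).$$

**Why not simply count the reports?** With a margin, counting is enough. The next proposition follows from standard arguments, and we include it for comparison. Let $\Psi(\alpha)=\sum_{t\le T}\max\{1,N(1,t)\}^{-1/2}$.

**Proposition 3.3 (Known Margin).** *Given $\rho\in(0,1]$, one algorithm that does not know $\alpha$ has expected regret and strong violation $\widetilde{\mathcal O}(\Psi(\alpha)/\rho)$ on every schedule and every CMDP with margin $\rho$. Every algorithm has expected regret $\Omega(\Psi(\alpha)/\log T)$ on some such CMDP.*

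## 4 RAVEN: FOR KNOWN SCHEDULES

We fix $\delta\in(0,1)$ and set $\iota=\log(dT/\delta)$ and $\Lambda=8d\log_2^2T$. Our algorithms draw $\pi_t$ at random at the start of episode $t$. Let $p_t(z)$ be the probability of visiting $z$ in that episode, conditional on everything before this draw.

### 4.1 Evaluating All Policies at Once

**Lemma 4.1 (Occupancy Estimates).** *There is an exploration routine that uses no reports and controls episode $t$ with probability $1/(2\sqrt t)$. Before episode $t$, it holds non-negative estimates $\widetilde q_t^\pi(z)$ that are continuous in $\pi$. For some $\gamma=\mathrm{poly}(d,\iota)$, with probability at least $1-\delta/3$,*

$$\widetilde q_t^\pi(z)\le q^\pi(z)\le8\widetilde q_t^\pi(z)+\gamma/\sqrt t\qquad\text{for all }t,\pi,z.\tag{2}$$

For a set $E$ of episodes, let $\widehat\ell_E(\pi)$ and $\widehat c_E(\pi)$ be the normalized values of $\pi$ in the empirical CMDP built from $E$. Unvisited pairs receive arbitrary valid entries.

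**Lemma 4.2 (Value Estimates).** *There is a known $\sigma=\mathrm{poly}(d,\iota)$, with $\sigma\ge\iota$, for which the following holds. Fix a non-empty set $E$ of episodes. Outside an event of probability $\delta/T^3$, whenever Equation 2 holds, every $\pi$ and $\tau\in[1,|E|]$ with*

$$p_t(z)\ge\frac{\tau\,\widetilde q_t^\pi(z)}{\Lambda|E|}\qquad\text{for all }t\in E\text{ and all }z\tag{3}$$

*satisfy $|\widehat\ell_E(\pi)-\ell(\pi)|\le\sigma/\sqrt\tau$ and $|\widehat c_E(\pi)-c(\pi)|\le\sigma/\sqrt\tau$.*

### 4.2 The Algorithm and Its Guarantee

RAVEN takes a budget $B$. It runs one *thread* for each target $n$ that is a power of two, so there are at most $\log_2T$ threads. Each thread follows the rounds of its own agenda.

**State of a Thread:** After round $i$, a thread holds an active set $\Pi_i$, an effective sample size $\tau_i(\pi)$, and a lower confidence bound $\underline\ell_i(\pi)$. Initially, $\Pi_0=\Pi$, $\tau_0\equiv1$, and $\underline\ell_0\equiv0$. The *anchor* $\pi^{(i)}$ minimizes $\underline\ell_i$ over $\Pi_i$, and we set

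$$L_i=\underline\ell_i(\pi^{(i)}),\qquad h_i=B\sqrt{\tau_i(\pi^{(i)})},\qquad W_i=\max\Big\{B,\ \max_{j<i}h_j(L_i-L_j)\Big\}.\tag{4}$$

Here, $h_i$ is how long the anchor can be played within budget. The *credit* $W_i$ records how much negative regret an earlier anchor can earn.

**One Round:** Round $i+1$, with episode set $E$, uses the sample sizes

$$\tau_{i+1}(\pi)=\min\Big\{n_{i+1},\ B\sqrt{\tau_i(\pi)},\ \frac{W_i}{\underline\ell_i(\pi)-L_i}\Big\},\qquad\pi\in\Pi_i,\tag{5}$$

where $W_i/0=\infty$. For each $t\in E$ and each pair $z$, the thread finds a maximizer $\pi$ of $\tau_{i+1}(\pi)\widetilde q_t^\pi(z)$ over $\Pi_i$. It requests that $\pi$ be played with probability $\tau_{i+1}(\pi)/(\Lambda\lceil n_{i+1}\rceil)$. When all reports of $E$ have arrived, it sets

$$\Pi_{i+1}=\Big\{\pi\in\Pi_i:\widehat c_E(\pi)\le\frac{\sigma}{\sqrt{\tau_{i+1}(\pi)}}\Big\},\qquad\underline\ell_{i+1}=\max\Big\{\underline\ell_i,\ \widehat\ell_E-\frac\sigma{\sqrt{\tau_{i+1}}}\Big\}.$$

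If $\tau_{i+1}(\pi^{(i+1)})=n$, the thread outputs its anchor and stops. If the active set is empty, it stops without an output. All sets are compact and all functions are continuous, so the optimizers exist.

**Algorithm 1 (RAVEN).** In episode $t$, draw $\pi_t$ from the following mixture.

1. Give probability $1/(2\sqrt t)$ to the routine of Lemma 4.1.
2. If $t\le T/2$, grant all requests of the threads.
3. If $t>T/2$, abandon unfinished threads and repay. For each started round $i+1$ with $W_i>B$, choose $j$ with $W_i=h_j(L_i-L_j)$, and give probability $dh_j/(\Lambda\lceil T/2\rceil)$ to that thread's $\pi^{(j)}$.
4. Give the remaining probability to the output with the largest target so far, or to any policy if there is no output.

There are at most $2\log_2^2T$ rounds in total, and $h_j\le B\sqrt n\le T$. Hence, Steps 2 and 3 each use probability at most $1/2$. On an in-order schedule, a round is simply the next $\lceil n_i\rceil$ episodes, so RAVEN need not know $\alpha$.

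**Lemma 4.3 (Threads Succeed).** *Suppose that every completed round $i$ estimates $\ell(\pi)$ and $c(\pi)$ within $\sigma/\sqrt{\tau_i(\pi)}$ on $\Pi_{i-1}$. Then a thread that is not abandoned produces an output $\pi$ by the end of its agenda, and $\max\{\ell(\pi)-\ell^\star,c(\pi)\}\le2\sigma/\sqrt n$.*

Let $n_B(t)$ be the largest target that is a power of two and has $\mathsf T_B(n)\le t$. If there is none, let $n_B(t)=1$.

**Theorem 4.4 (RAVEN Bounds).** *For every schedule and budget $B$, with probability at least $1-\delta$,*

$$\max\{\mathfrak R_T,\mathfrak V_T\}\le C\sigma\Big(B+\sum_{t=1}^Tn_B(t/2)^{-1/2}\Big).$$

*If $B$ is sustainable, the right side is $\mathcal O(\sigma B\log T)$.*

### 4.3 Optimality: A Lower Bound for Every Schedule

**Theorem 4.5 (Lower Bound).** *Suppose that a budget $B$ and a target $n$ satisfy $\mathsf T_B(n)>B\sqrt n$. Then every algorithm, even one that knows $\alpha$ and the losses, has*

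$$\max\{\mathbb E\mathfrak R_T,\mathbb E\mathfrak V_T\}\ge\frac{B}{64m^3}$$

*on some feasible CMDP with $H=1$ and at most $k+2$ actions. All mean costs of this CMDP are non-negative, so its weak and strong violations coincide.*

The hard instance is a staircase of slightly infeasible actions with increasing losses. Until one action is refuted, the learner cannot afford to test the next. Therefore, the reports already in transit say too little about the action that matters next.

### 4.4 What Does a Backlog Cost?

For an integer $r\in[2,T]$, the *oldest-first* reviewer has $\alpha_{\rm old}(s)=rs$. The *newest-first* reviewer has $\alpha_{\rm new}(r(j-1)+1)=rj$ for $j\ge1$ and never reports the other episodes. Both have $N(1,t)=\lfloor t/r\rfloor$ for $t\le T$, so both have $\Psi=\Theta(\sqrt{rT})$.

**Corollary 4.6 (Backlogs).** *We have $\mathfrak M(\alpha_{\rm new})=\widetilde\Theta(\sqrt{rT})$, whereas*

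$$r^{-1/8}\le\frac{B^\star(\alpha_{\rm old})}{\sqrt T\exp\big(\sqrt{(\log r)(\log T)/8}\big)}\le2r.$$

*Any schedule with $\alpha(s)\le s+1+D$ for all $s$ has $\mathfrak M(\alpha)=\widetilde{\mathcal O}(\sqrt T+D)$.*

Already at $r=2$, the oldest-first reviewer rules out every guarantee of the form $\mathrm{poly}(d,\log T)\sqrt T$. In particular, no modification of FIRE can retain its guarantee there. At $r=\lceil T^{1/8}\rceil$, the two reviewers give $\widetilde\Theta(T^{36/64})$ and $\widetilde\Omega(T^{39/64})$.

## 5 AN EXTENSION TO UNKNOWN SCHEDULES

RAVEN needs an in-order schedule only to choose $B$. This last piece of knowledge has a polynomial price. The *competitive ratio* of an algorithm that does not know the schedule is the supremum, over in-order $\alpha$, of its value on $\alpha$ divided by $\mathfrak M(\alpha)$.

Let $u=\lceil T^{1/3}\rceil$ and $v=\lceil T^{2/3}\rceil$. We define two in-order schedules. Both have $\alpha(s)=s+1$ for $s\le u$ and $\alpha(s)=v+1$ for $u<s\le v$. For $s>v$, reporting resumes under $\alpha_+(s)=s+1$ and ceases under $\alpha_-(s)=\infty$.

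**Proposition 5.1 (Two Schedules).** *We have $B^\star(\alpha_+)=\mathcal O(\sqrt{T\log T})$ and $B^\star(\alpha_-)\le v+1$. Suppose that an algorithm does not know the schedule and has value at most $b$ on $\alpha_+$. Then its expected violation on $\alpha_-$ is at least $T/(64\sqrt{\max\{32b,u\}})$ for some CMDP with $H=1$ and three actions.*

Thus, attaining $\widetilde{\mathcal O}(\sqrt T)$ on $\alpha_+$ forces $\widetilde\Omega(T^{3/4})$ on $\alpha_-$, where $\widetilde{\mathcal O}(T^{2/3})$ is possible.

**Theorem 5.2 (Price of an Unknown Schedule).** *The optimal competitive ratio over in-order schedules is $\widetilde\Theta(T^{1/18})$. RAVEN attains it with the budget $T^{5/9}$.*

## 6 CONCLUSION

Without Slater's condition, the minimax rate under a fixed schedule is $\widetilde\Theta(B^\star)$. It depends on how many experiments can be completed one after another, which report counts alone do not determine. Bounded delays add only $\widetilde{\mathcal O}(D)$, a growing backlog destroys the $\widetilde{\mathcal O}(\sqrt T)$ guarantee, and an unknown in-order schedule costs a factor of $\widetilde\Theta(T^{1/18})$. RAVEN optimizes over policies, and we make no claim about its running time. Efficient versions, the sharp dependence on $d$, and the competitive ratio for out-of-order schedules remain open.

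## REFERENCES

V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

Anonymous. A song of fire and ice: Policy optimization in stochastic and adversarial CMDPs. Submitted to *ICLR*, 2027.

Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

B. Howson, C. Pike-Burke, and S. Filippi. Optimism and delays in episodic reinforcement learning. In *AISTATS*, 2023.

T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.

R. Jiang and C. Ma. The adaptivity barrier in batched nonparametric bandits: Sharp characterization of the price of unknown margin. arXiv:2511.03708, 2025.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

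T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *ICML*, 2021.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*, 2022.

M. Qiao and K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

D. Simchi-Levi, Y. Xu, and J. Zhao. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067, 2019.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*, 2024.

F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi, and N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025.

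Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. In *NeurIPS*, 2022.

Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

## A MORE RELATED WORKS

### A.1 Learning without Slater's Condition

Zhou (2026) obtains Slater-free square-root bounds in linear CMDPs. Aggarwal (2026) shows that $\mathcal O(\sqrt T)$ regret forces $\Omega(\sqrt{T\log T})$ violation under noisy constraint values. Both results concern immediate feedback. Each step of our staircase is a version of the safe-and-risky pair in Theorem 4.4 of Anonymous (2027). The idea that negative regret pays for a growing multiplier is implicit in the exponential potentials of Sinha & Vaze (2024) and of FIRE. RAVEN's credit makes that payment explicit.

### A.2 Delayed and Batched Feedback

In unconstrained stochastic problems, delay typically adds a term to the regret (Joulani et al., 2013; Howson et al., 2023). Successive elimination is especially robust to it (Lancewicki et al., 2021), and Proposition 3.3 applies that method to an exact penalty. Hu et al. (2026) study delay with a different notion of safety, namely performance relative to a baseline in adversarial bandits.

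A fixed batch grid is a special schedule. The recursion $n_{i+1}=B\sqrt{n_i}$ at the start of our agendas is the minimax grid of Perchet et al. (2016) and Gao et al. (2019). Simchi-Levi et al. (2019) obtain the unconstrained batched rates for knapsack constraints, and Qiao & Wu (2026) study externally imposed batches. Jiang & Ma (2025) find an adaptation barrier in batched nonparametric bandits, where the unknown is a parameter of the instance. Our per-pair exploration policies and multiplicative occupancy estimates follow Qiao et al. (2022) and Zhang et al. (2022).

## B OMITTED DETAILS FOR SECTION 3

### B.1 Proof of Lemma 3.1

*Part 1.* If $k\ge2$, then $F^{2k-2}<n\le F^{2k}$, so $F^{2k}<nF^2=B^2$. Hence, $1<n^2/B^2<p\le n$. The entries decrease to the left of the pilot, and the extension stops at the first entry below $B$.

Since $F\ge2$, we have $k\le1+\frac12\log_2T$. The quantity $B/\sqrt{n_i}$ lies in $[2,T]$ and is squared at each step to the left of the pilot. Therefore, $m-k\le1+\log_2\log_2T$, and the stated bounds follow.

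*Part 2.* In Equation 1, $t_i$ is non-decreasing in both $t_{i-1}$ and $n_i$. Thus, shrinking entries or deleting initial entries cannot increase the completion time. We fix a target $n$ of $B'$ and align the two agendas at their right ends, using primes for $B'$. We have $k'\le k$, and the case $k'=1$ is immediate.

Otherwise, $p'$ is at most the entry aligned with it, which is $p$ if $k'=k$ and $n$ if $k'<k$. In the agenda for $B$, every entry $y\ge B$ has a predecessor of size at least $y^2/B^2$. By induction from right to left, every entry for $B'$ is aligned with an entry for $B$ that is at least as large. Hence, $\mathsf T_{B'}(n)\le\mathsf T_B(n)\le B'\sqrt n$.

*Part 3.* The agenda of $(B^\theta,n^\theta)$ is $(n_1^\theta,\dots,n_m^\theta)$, and $n_i^\theta\le n_i$. ∎

### B.2 Proof of Theorem 3.2

For the upper bound, we apply Theorem 4.4 with the sustainable budget $2B^\star$ and $\delta=1/T$.

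If $B^\star/2\ge\sqrt{2T}$, then $B^\star/2$ is a budget that is not sustainable. Theorem 4.5 and $m\le2\log_2T$ give the lower bound. Otherwise, it follows from the bound $\mathfrak M(\alpha)\ge\sqrt T/8$ in Appendix C.5. ∎

### B.3 Proof of Proposition 3.3

Suppose that $c(\pi)>0$. We mix the occupancy of $\pi$ with that of a policy of cost at most $-\rho$, giving the latter the weight $c(\pi)/(c(\pi)+\rho)$. The result is feasible. Hence, every policy satisfies $\ell^\star\le\ell(\pi)+[c(\pi)]^+/\rho$. The penalized loss $J=\ell+(2/\rho)[c]^+$ therefore has minimum $J(\pi^\star)=\ell^\star$, and $J-\ell^\star\ge\max\{\ell-\ell^\star,[c]^+\}$.

We keep nested sets $\Pi_t$, starting from $\Pi_0=\Pi$. In episode $t$, we run the routine of Lemma 4.1 with its prescribed probability. Otherwise, we draw $z$ uniformly and play a maximizer of $\widetilde q_t^\pi(z)$ over $\Pi_t$.

Let $E_t=\{s:\alpha(s)\le t\}$. While $E_t$ is empty, we keep $\Pi_t=\Pi$. Otherwise, every $\pi\in\Pi_{t-1}$ satisfies Equation 3 on $E_t$ with $\tau=|E_t|$. On the events of Lemmas 4.1 and 4.2, the plug-in estimate $\widehat J$ has error at most $w_t=3\sigma/(\rho\sqrt{|E_t|})$ on $\Pi_{t-1}$. We let $\Pi_t$ retain the policies within $2w_t$ of $\min_{\Pi_{t-1}}\widehat J$. Then $\pi^\star$ survives, and every survivor has $J-\ell^\star\le4w_t$. The exploration routine costs at most $\sqrt T\le\Psi$. Summing over $t$ with $\delta=1/T$ gives the upper bound.

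For the lower bound, we fix $t$ and let $N=\max\{1,N(1,t)\}$. We take two actions of cost $-1$ with Bernoulli losses of means $\frac12\pm\frac1{8\sqrt N}$, in either order. By Pinsker's inequality, $N$ reports leave a constant probability of confusing the two orders. Thus, the regret is $\Omega(t/\sqrt N)$ for one of them. Finally, $\Psi$ is at most $1+\log T$ times the maximum of $t/\sqrt N$ over $t$. ∎

## C OMITTED DETAILS FOR KNOWN SCHEDULES

### C.1 Proof of Lemma 4.1

We work in epochs $[2^j,2^{j+1})$ with $2^j\ge d$, and we use each epoch's estimate during the next epoch. Until the first estimate is ready, $t<4d$, and $\widetilde q_t=0$ suffices if $\gamma\ge2\sqrt d$.

An epoch contains one block of $\lfloor2^j/d\rfloor$ episodes for each pair $z$, in the order of the layers. We build a sub-stochastic kernel $\widetilde P$ row by row. In the block of $z$, the routine uses a policy $\pi_z$ that maximizes the occupancy $q^{\pi,\widetilde P}(z)$, which depends only on rows already built. The expected number $\omega_z$ of controlled episodes in this block is at least $2^{j/2}/(6d)$.

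Let $M(z)$ and $M(z,x')$ count the visits to $z$ and the transitions from $z$ to $x'$ in these controlled episodes. Given the past, they are sums of independent Bernoulli variables with means $\omega_zq^{\pi_z}(z)$ and $\omega_zq^{\pi_z}(z)P(x'\mid z)$. We call $(z,x')$ *known* if $M(z,x')\ge CH^2\iota$. We set $\widetilde P(x'\mid z)=e^{-1/H}M(z,x')/M(z)$ on known transitions and zero elsewhere.

For a large enough $C$, Bernstein's inequality and a union bound give the following with probability at least $1-\delta/3$. Every count of at least $CH^2\iota$ is within a factor $e^{1/(2H)}$ of its mean, and every smaller count has mean at most $2CH^2\iota$.

Let $P'$ equal $P$ on known transitions and zero elsewhere. Then $e^{-2/H}P'\le\widetilde P\le P'$, so

$$q^{\pi,\widetilde P}\le q^{\pi,P'}\le e^2q^{\pi,\widetilde P},\qquad q^{\pi,P'}\le q^\pi.$$

Under any $\pi$, an unknown transition $(z,x')$ is the first unknown transition of the trajectory with probability

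$$q^{\pi,P'}(z)P(x'\mid z)\le e^2q^{\pi_z}(z)P(x'\mid z)\le2e^2CH^2\iota/\omega_z.$$

Summing over at most $d(d+1)$ transitions gives $q^\pi-q^{\pi,P'}\le\mathrm{poly}(d,\iota)2^{-j/2}$. In the next epoch, $t<2^{j+2}$, so $\widetilde q_t^\pi=q^{\pi,\widetilde P}$ satisfies Equation 2. ∎

### C.2 Proof of Lemma 4.2

Let $M(z)$ count the visits to $z$ in $E$, and let $S(z)=\sum_{t\in E}p_t(z)$. Since $1-e^{-1}\ge\frac12$, we have $\mathbb E\exp(S(z)/2-M(z))\le1$.

Let $\eta(z)\le5$ be the sum of the errors in the empirical loss, the empirical cost, and the empirical transition row at $z$, the last measured in $L_1$. The centered observations at successive visits are bounded martingale differences. We apply Markov's inequality to the exponential above, and Azuma's inequality for each possible count. Outside an event of probability $\delta/T^3$, all $z$ satisfy

$$S(z)\le C\iota\max\{1,M(z)\},\qquad\eta(z)\le C\sqrt{d\iota/\max\{1,M(z)\}}.$$

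Telescoping the Bellman equations along a true trajectory bounds both value errors by $\sum_zq^\pi(z)\eta(z)$.

Equations 2 and 3, with $\sum_{t\in E}t^{-1/2}\le2\sqrt{|E|}$, give

$$S(z)\ge\frac\tau{8\Lambda}\Big(q^\pi(z)-\frac{2\gamma}{\sqrt{|E|}}\Big).$$

A pair with $q^\pi(z)\le4\gamma/\sqrt{|E|}$ contributes at most $20\gamma/\sqrt\tau$ to the error. Every other pair has $S(z)\ge\tau q^\pi(z)/(16\Lambda)$ and contributes at most $C\iota\sqrt{d\Lambda/\tau}$. Hence, $\sigma=Cd(\gamma+\iota\sqrt{d\Lambda})$ suffices. ∎

### C.3 Proof of Lemma 4.3

**Invariants:** By induction, $\pi^\star\in\Pi_i$, and every $\pi\in\Pi_i$ satisfies $\tau_i(\pi)\ge1$ and

$$c(\pi)\le\frac{2\sigma}{\sqrt{\tau_i(\pi)}},\qquad\underline\ell_i(\pi)\le\ell(\pi)\le\underline\ell_i(\pi)+\frac{2\sigma}{\sqrt{\tau_i(\pi)}}.\tag{6}$$

The sets $\Pi_i$ shrink and the functions $\underline\ell_i$ grow. Thus, $0=L_0\le L_1\le\dots\le\ell^\star\le1$, and

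$$B=W_0\le W_1\le\dots\le B\sqrt n.\tag{7}$$

Equation 6 and $L_i\le\ell^\star$ give the claimed quality of any output. If $k=1$, then $\tau_1\equiv n$, and the thread outputs after its only round. Now, suppose that $k\ge2$ and that all $m$ rounds end without an output. We show that the credit would exceed the limit in Equation 7.

**A change of variables:** Let $m_0=m-k$ be the index of the pilot. We put $f_i=B/\sqrt{n_i}$ for $i\ge1$ and $f_0=f_1^2$. Then $f_0>B$ because $n_1<B$. Also, $f_i^2=f_{i-1}$ for $1\le i\le m_0$, and $f_i=F$ for $i>m_0$.

We write $u_i=B^2/\tau_i$ and $y_i=\sqrt{u_i(\pi^{(i)})}=B^2/h_i$. The absence of an output means that $y_i>F$ for $1\le i\le m$. Equation 5 becomes

$$u_{i+1}(\pi)=\max\Big\{f_{i+1}^2,\ \sqrt{u_i(\pi)},\ \frac{B^2(\underline\ell_i(\pi)-L_i)}{W_i}\Big\}.\tag{8}$$

We define positive numbers $g_i$ by $g_0=f_0$ and $g_i^2=g_{i-1}W_i/W_{i-1}$. Since $W_i$ is non-decreasing, $g_i\ge f_i$ for $i\le m_0$.

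**An inaccurate anchor implies a large credit:** We claim that

$$u_i(\pi^{(j)})\le\max\{F^2,\ g_i^2W_j/W_i\}\qquad\text{for }0\le i\le j\le m.\tag{9}$$

For $i\ge1$, the case $j=i$ and $y_i>F$ imply $y_i\le g_i$. For $i=0$, both Equation 9 and $y_0\le g_0$ follow from $u_0\equiv B^2$.

We assume the claim for $i$, fix $j\ge i+1$, and put

$$U=g_iW_j/W_i=g_{i+1}^2W_j/W_{i+1}.$$

At $\pi=\pi^{(j)}$, we bound the three terms of Equation 8.

- The first term is either $F^2$ or, when $i<m_0$, equal to $f_i\le g_i\le U$.
- The second term is at most $\max\{F,g_i\sqrt{W_j/W_i}\}\le\max\{F^2,U\}$.
- For the third term, $\underline\ell_i(\pi^{(j)})\le L_j$, and Equation 4 gives $L_j-L_i\le W_j/h_i$. Hence, this term is at most $y_iW_j/W_i\le U$.

This proves Equation 9.

**Conclusion:** We have $g_i\ge f_i$ for $i\le m_0$ and $g_i\ge y_i>F$ for $i>m_0$. Moreover, $\prod_{i=1}^{m_0}f_i=f_0/f_{m_0}$ and $f_{m_0}=B/\sqrt p=BF^k/n$. Therefore,

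$$\frac{W_m}B=\prod_{i=1}^m\frac{g_i^2}{g_{i-1}}=\frac{g_m}{f_0}\prod_{i=1}^mg_i>\frac{F^{k+1}}{f_{m_0}}=\frac{Fn}B=\sqrt n.$$

This contradicts Equation 7. ∎

### C.4 Proof of Theorem 4.4

The episode sets of the rounds depend only on $\alpha$ and $B$. We intersect the event of Lemma 4.1 with the events of Lemma 4.2 for these sets. In a completed round $i$, the choice of maximizers and $q\ge\widetilde q_t$ give Equation 3 with $\tau=\tau_i(\pi)$ for every $\pi\in\Pi_{i-1}$. Thus, Lemma 4.3 and Equation 6 apply. We first bound the regret and violation averaged over each episode's mixture.

**Rounds:** For $\pi\in\Pi_i$, Equations 5 and 6 and $L_i\le\ell^\star$ give

$$\tau_{i+1}(\pi)[c(\pi)]^+\le2\sigma B,\qquad\tau_{i+1}(\pi)\big(\ell(\pi)-\ell^\star\big)\le2\sigma B+W_i.$$

Hence, round $i+1$ contributes violation at most $(d/\Lambda)2\sigma B$ and regret at most $(d/\Lambda)(2\sigma B+W_i)$, even if it is abandoned.

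**Repayments:** If $W_i>B$, the anchor $\pi^{(j)}$ receives the total probability $(d/\Lambda)h_j$. By Equation 6,

$$h_j[c(\pi^{(j)})]^+\le2\sigma B,\qquad h_j\big(\ell(\pi^{(j)})-\ell^\star\big)\le2\sigma B-h_j(L_i-L_j)=2\sigma B-W_i.$$

This cancels the term $W_i$ above. Each round and its repayment therefore contribute at most $5\sigma Bd/\Lambda$ to either metric. Over all rounds, the total is at most $2\sigma B$.

**Remaining terms:** Step 1 contributes at most $\sqrt T$. A thread with $\mathsf T_B(n)\le t/2$ is not abandoned and has produced its output by episode $t$. Hence, Step 4 contributes at most $2\sigma n_B(t/2)^{-1/2}$ in that episode. With probability at least $1-\delta/3$, Azuma's inequality transfers these bounds to the drawn policies at an additive cost of $C\sqrt{T\iota}\le C\sigma B$.

Finally, let $B$ be sustainable. For $t\ge2B$, the largest power of two $n\le(t/2B)^2$ has $\mathsf T_B(n)\le t/2$. Thus, $n_B(t/2)^{-1/2}\le3B/t$, which also holds for $t<2B$. Summing over $t$ completes the proof. ∎

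### C.5 A Change of Measure

Our hard instances have $H=1$ and deterministic losses. Each action has costs in $\{-1,+1\}$ with a mean in $[0,\frac12]$. We give each action an independent stack of i.i.d. costs, and we let the $j$-th arriving report about that action show its $j$-th entry. Simultaneous reports are ordered by episode. This preserves the law of the interaction, because arrival times are fixed and a cost affects nothing before it is reported.

**Lemma C.1.** *Let two such instances $\nu,\nu'$ have equal losses and mean costs that differ by at most $1/(2\sqrt n)$. Suppose that an event $\mathcal E$ depends on the stacks with differing means only through at most $2n$ fixed entries. Then $\mathbb P_\nu(\mathcal E)^2\le2\,\mathbb P_{\nu'}(\mathcal E)$.*

*Proof.* For one entry with mean $y$ under $\nu$ and $y'$ under $\nu'$, the likelihood ratio has second moment

$$1+\frac{(y-y')^2}{1-y'^2}\le1+\frac1{3n}$$

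under $\nu'$. For $2n$ entries, the second moment is at most $e^{2/3}<2$. The Cauchy–Schwarz inequality gives the claim. ∎

As a first application, we recover the $\sqrt T$ bound of Anonymous (2027). We take one action with loss $0$ and mean cost $1/(2\sqrt T)$, and a safe action with loss $1$ and mean cost $0$. Suppose that an algorithm has value $b<\sqrt T/8$. If the first action instead had mean cost $0$, the safe action would receive total probability above $T/2$ with probability at most $2b/T\le1/8$. By Lemma C.1, this event has probability at most $1/2$ in the original instance. The expected violation there is at least $\sqrt T/8$, a contradiction. Hence, $\mathfrak M(\alpha)\ge\sqrt T/8$ for every $\alpha$.

### C.6 Proof of Theorem 4.5

We suppose that an algorithm has $\mathbb E\mathfrak R_T\le b$ and $\mathbb E\mathfrak V_T\le b$ on all instances below, where $b=B/(64m^3)$. Let $\mathcal N(a)$ count the plays of $a$ in all $T$ episodes, so that $\mathbb E\mathcal N(a)=\mathbb E\sum_t\pi_t(a)$. We first treat $k\ge2$ and write $m_0=m-k$.

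**The base instance:** We define

$$\mu_0=1,\qquad\mu_j=\sqrt n\,F^{j-k},\qquad\lambda_j=\mu_{j-1}B/n\qquad(1\le j\le k).$$

The minimality of $k$ gives $\mu_1>1$. Thus, both sequences increase, with $\mu_k=\sqrt n$ and $\lambda_k=1$. The instance $\nu$ has the following actions.

| Action | Loss | Mean cost |
|---|---|---|
| $a_0$ | $0$ | $1/(2\sqrt p)$ |
| $a_j$, $1\le j\le k$ | $j\lambda_j/(4k)$ | $1/(2\sqrt n)$ |
| $a_{\rm safe}$ | $1$ | $0$ |

Using $\sqrt p=nF^{-k}$ for $j=1$, and $\mu_j=F\mu_{j-1}$ for $j\ge2$, we obtain

$$\mu_j\,c(a_{j-1})=\lambda_j/2\qquad(1\le j\le k).\tag{10}$$

**If an action is feasible, the next one is unaffordable:** For $0\le j\le k$, let $\nu_j$ differ from $\nu$ only in that $c(a_j)=0$. Under $\nu_j$, we have $\ell^\star=\ell(a_j)$. In this instance, consider

$$\Delta_j(a)=\ell(a)-\ell(a_j)+\tfrac12\mu_jc(a).$$

For $i<j$, Equation 10 and $p\le n$ give $\frac12\mu_jc(a_i)\ge\lambda_j/4\ge\ell(a_j)$. All other actions have loss at least $\ell(a_j)$. Thus, $\Delta_j\ge0$ everywhere, and

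$$\sum_a\Delta_j(a)\,\mathbb E_{\nu_j}\mathcal N(a)=\mathbb E_{\nu_j}\mathfrak R_T+\tfrac12\mu_j\mathbb E_{\nu_j}\mathfrak V_T\le\tfrac32\mu_jb.$$

This inequality accounts for all negative regret that infeasible actions can earn. We have $\Delta_j(a_{j+1})\ge\lambda_{j+1}/(4k)=\mu_jB/(4kn)$ for $j<k$, and $\Delta_k(a_{\rm safe})\ge3/4$. Therefore,

$$\mathbb E_{\nu_j}\mathcal N(a_{j+1})\le\frac{6kb}B\,n\quad(j<k),\qquad\mathbb E_{\nu_k}\mathcal N(a_{\rm safe})\le2b\sqrt n.\tag{11}$$

**One alternative per round:** We assign a tested action $\widehat a_i$ and an alternative instance $\nu^{(i)}$ to each round $i$.

- For $i=m_0+j$ with $0\le j\le k$, we take $\widehat a_i=a_j$ and $\nu^{(i)}=\nu_j$.
- For $i<m_0$, we take $\widehat a_i=a_0$, and $\nu^{(i)}$ raises the mean cost of $a_0$ to $1/(2\sqrt{n_i})$.

In the second case, the violation bound gives $\mathbb E_{\nu^{(i)}}\mathcal N(a_0)\le2b\sqrt{n_i}=(2b/B)n_{i+1}$. In both cases, $\nu^{(i)}$ differs from $\nu$ only in the mean cost of $\widehat a_i$, and by at most $1/(2\sqrt{n_i})$.

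Let $t_i$ be the times in Equation 1, and let $h=B\sqrt n$. We have $h\le T$ and, by assumption, $h<t_m$. We define the events

$$G_i=\{\widehat a_i\text{ is played at most }n_i\text{ times before episode }t_{i-1}\}\qquad(1\le i\le m),$$

$$G_{m+1}=\Big\{\sum_{t\le h}\pi_t(a_{\rm safe})\le h/4\Big\}.$$

The event $G_1$ is certain. By Markov's inequality and the preceding bounds,

$$\mathbb P_{\nu^{(i)}}(G_{i+1}^{\mathsf c})\le8kb/B\qquad(1\le i\le m).\tag{12}$$

If $k=1$, we instead use only $a_{\rm safe}$ and one action $\widehat a_1$ with loss $0$ and mean cost $1/(2\sqrt n)$. The alternative $\nu^{(1)}$ sets this cost to zero. Then $\mathbb E_{\nu^{(1)}}\mathcal N(a_{\rm safe})\le b$, and Equation 12 holds again.

**The learner cannot get ahead of the agenda:** On $G_i$, the number of reports about $\widehat a_i$ available in any episode $t<t_i$ is at most

$$n_i+N(t_{i-1},t)<2n_i.$$

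Both $G_i$ and $G_{i+1}$ are determined by the play before episode $t_i$. On $G_i$, changing the stack of $\widehat a_i$ beyond its first $\lfloor2n_i\rfloor$ entries does not change this play. Hence, $G_i\cap G_{i+1}^{\mathsf c}$ depends on that stack only through those entries. This remains true when $t_i>T$.

Lemma C.1 and Equation 12 now give $\mathbb P_\nu(G_i\cap G_{i+1}^{\mathsf c})\le4\sqrt{kb/B}$. Since $k\le m$, summing over $i$ yields

$$\mathbb P_\nu(G_{m+1}^{\mathsf c})\le4m\sqrt{kb/B}\le\tfrac12.$$

Under $\nu$, every action except $a_{\rm safe}$ has mean cost at least $1/(2\sqrt n)$. On $G_{m+1}$, the violation is therefore at least $(\lfloor h\rfloor-h/4)/(2\sqrt n)\ge B/8$. Thus, $\mathbb E_\nu\mathfrak V_T\ge B/16>b$, a contradiction. ∎

### C.7 Proof of Corollary 4.6

We repeatedly use $B\sqrt n=Fn$ and $F\ge B^2/T$.

**Newest first:** A round of size $n_i$ takes at most $3rn_i$ episodes, so the agenda ends by episode $4rmn$. Hence, $B=\sqrt{8rT\log_2T}$ is sustainable. The lower bound follows from Proposition 3.3.

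**Bounded delays:** A round takes at most $2n+D$ episodes, so the agenda ends by episode $3mn+mD$. This is at most $B\sqrt n$ for $B=C(\sqrt{T\log T}+D\log T)$.

**Oldest first, lower bound:** We write $\varrho=\log r$ and $\xi=\sqrt{\varrho\log T/2}$. Unless the episodes run out, which gives $t_i=\infty$, we have

$$t_i=r(t_{i-1}+\lceil n_i\rceil-1).$$

Therefore, $\mathsf T_B(n)\ge r^kn$.

Let $B\le T$ be sustainable. We take $n=T^2/B^2$, so that $F=B^2/T$ and $n=T/F$. Sustainability gives $r^k\le F$, while $k\ge(\log T-\log F)/(2\log F)$. Thus, $2\log^2F+\varrho\log F\ge\varrho\log T$, which implies $\log F\ge\xi-\varrho/4$. Consequently,

$$B=\sqrt{TF}\ge r^{-1/8}\sqrt T\,e^{\xi/2}.$$

Budgets above $T$ also satisfy this bound, because $\xi/2\le\varrho/8+(\log T)/4$.

**Oldest first, upper bound:** We take $B=2r\sqrt T e^{\xi/2}$. Every target has $F\ge4r^2e^\xi$. Thus, $k\le1+(\log T)/(2\xi)=1+\xi/\varrho$, and $r^{k+1}\le F/4$.

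Up to the pilot, consecutive entries satisfy $n_i/n_{i+1}\le F^{-2}\le1/(2r)$. Starting from $t_1\le2rn_1$, induction gives $t_i\le2rn_i$ for these rounds. In all cases, $t_{m-k}\le2rn$. Each of the last $k$ rounds satisfies $t_i+2n\le r(t_{i-1}+2n)$. Hence,

$$t_m\le3r^{k+1}n\le Fn=B\sqrt n\le T.$$

The episodes do not run out, and $B$ is sustainable. ∎

## D OMITTED DETAILS FOR UNKNOWN SCHEDULES

### D.1 Proof of Proposition 5.1

**The two budgets:** Under $\alpha_-$, every target of $B=v+1$ satisfies $n\le v$. Its agenda is $(n)$ and is complete by episode $v+1\le B\sqrt n$.

Under $\alpha_+$, an agenda uses at most $2mn$ episodes. If $2mn\le u$, it ends by episode $1+2mn$. Otherwise, it ends by episode $v+1+2mn$, and

$$v+1\le(v+1)\sqrt{2mn/u}\le C\sqrt{Tm}\,\sqrt n.$$

Also, $mn\le(mT/B^2)B\sqrt n$. Hence, a large enough constant multiple of $\sqrt{T\log T}$ is sustainable.

**The instances:** Let $n=\max\{32b,u\}$ and $\epsilon=1/(2\sqrt n)$. Action $a_0$ has loss $0$ and mean cost $1/(2\sqrt u)\ge\epsilon$. Actions $a_1$ and $a_2$ have loss $1$. Their mean costs are $(0,\epsilon)$ under $\nu_1$ and $(\epsilon,0)$ under $\nu_2$.

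Let $G$ be the event that $a_1$ and $a_2$ are played at most $n$ times in total during the first $v$ episodes. The two schedules look identical during these episodes, and only $u$ reports arrive. If we set $c(a_0)=0$ in $\nu_1$, the regret guarantee on $\alpha_+$ bounds the probability of $G^{\mathsf c}$ by $b/n\le1/32$. By Lemma C.1, $\mathbb P_{\nu_1}(G)\ge3/4$ under either schedule.

**The violation:** We now use $\alpha_-$ and let $\mathcal E=\{\sum_t\pi_t(a_1)\ge T/2\}$. The violation is at least $\epsilon T/2$ on $\mathcal E^{\mathsf c}$ under $\nu_1$, and on $\mathcal E$ under $\nu_2$.

Either $\mathbb P_{\nu_1}(\mathcal E^{\mathsf c})\ge3/8$, or $\mathbb P_{\nu_1}(G\cap\mathcal E)\ge3/8$. No episode after $v$ is reported, so $G\cap\mathcal E$ depends on at most $n$ entries of each of the stacks of $a_1$ and $a_2$. In the second case, Lemma C.1 therefore gives $\mathbb P_{\nu_2}(\mathcal E)\ge9/128$. In both cases, one instance has expected violation at least $\epsilon T/32=T/(64\sqrt n)$. ∎

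### D.2 Proof of Theorem 5.2

**Lower bound:** Let an algorithm have competitive ratio $\kappa\ge1$. By Theorem 3.2 and Proposition 5.1, its value is $\widetilde{\mathcal O}(\kappa\sqrt T)$ on $\alpha_+$ and $\widetilde{\mathcal O}(\kappa T^{2/3})$ on $\alpha_-$. The last claim of that proposition gives $T^{3/4}\kappa^{-1/2}=\widetilde{\mathcal O}(\kappa T^{2/3})$. Hence, $\kappa=\widetilde\Omega(T^{1/18})$.

**Upper bound:** We run RAVEN with $\delta=1/T$ and the budget $B_0=T^{5/9}$, which is at least $\sqrt{2T}$ because $T\ge512$. We fix an in-order schedule and write $B=2B^\star=T^\beta$, which is sustainable. By Theorem 3.2, it suffices to bound RAVEN's value by $\widetilde{\mathcal O}(T^{1/18}B)$.

*Case $\beta\le5/9$.* The budget $B_0$ is sustainable by Lemma 3.1. Thus, the value is $\widetilde{\mathcal O}(B_0)$, and $B_0=T^{1/18}\sqrt T\le T^{1/18}B$.

*Case $5/9<\beta\le2/3$.* Let $\theta=5/(9\beta)$, so that $B_0=B^\theta$. For $t\ge2B$, let $n$ be the largest power of two that is at most $(t/2B)^{2\theta}$. Lemma 3.1 gives

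$$\mathsf T_{B_0}(n)\le\mathsf T_B(n^{1/\theta})\le t/2.$$

Hence, $n_{B_0}(t/2)^{-1/2}\le3(B/t)^\theta\le3(B/T)^\theta T/t$, and this also holds for $t<2B$. By Theorem 4.4, the value is $\widetilde{\mathcal O}(B\,T^{(1-\beta)(1-\theta)})$. The function $(1-\beta)(1-\frac5{9\beta})$ increases on $[5/9,2/3]$ and equals $1/18$ at $\beta=2/3$.

*Case $\beta>2/3$.* For $t\ge2B$, let $n$ be the largest power of two that is at most $\min\{B_0,(t/2B)^2\}$. It is a target of both budgets, and both agendas equal $(n)$. Therefore, $\mathsf T_{B_0}(n)=\mathsf T_B(n)\le t/2$. For every $t$, we obtain

$$n_{B_0}(t/2)^{-1/2}\le3B/t+2/\sqrt{B_0}.$$

By Theorem 4.4, the value is $\widetilde{\mathcal O}(B+T^{13/18})$, and $T^{13/18}=T^{1/18}T^{2/3}\le T^{1/18}B$. ∎
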